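\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ix}[2]{\langle #1,#2\rangle_{\X}}

\title{How Much Regularization Can Sign Recovery Bear?\\
A Threshold for Mean-Field Estimation of\\ Exponential Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi (2025) estimates exponential random graph models by maximizing a mean-field likelihood with an $\ell_2$ penalty of weight $\epsilon$, and reports perfect recovery of the sign of the triangle coefficient $\gamma$ in simulations. I determine how large $\epsilon$ can be before the maximizer loses the sign. The model has $n$ nodes, $d$ dyadic covariates, a triangle term and bounded payoffs. The sign is wrong with probability at most $\exp(2d\log n+\epsilon^2n^2-c\gamma^2n)$, in every phase and for arbitrary covariates. Conversely, for every $\gamma\ne0$ and every large $n$ divisible by four, there is a correctly specified model with $d=3$ in which, with probability at least $1-4e^{-\gamma^2n}$, the sign is wrong for all $\epsilon\ge C|\gamma|/\sqrt n$ at once. When $n\gamma^2\gg d\log n$, the worst-case critical weight is therefore of order $|\gamma|/\sqrt n$, and every fixed positive weight is too large. Among convex real-analytic penalties applied link by link, only multiples of the entropy, up to affine terms, avoid the reversal. Centering the $\ell_2$ penalty at the logit fit also avoids it, with no loss of convexity. No estimator improves the order $\gamma^2n$ of the error exponent in the worst case.
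\end{abstract}

\section{Introduction}

One of the first questions put to network data is whether common friends make two people more or less likely to link. In an exponential random graph model (ERGM), the answer is the sign of the coefficient $\gamma$ on the triangle count. The ERGM is the stationary law of a strategic model of link formation (Mele, 2017), so this sign says whether a new link encourages or discourages the links around it.

The likelihood of an ERGM contains a sum over all networks. Mele and Zhu (2023) replace the logarithm of this sum by a mean-field optimization problem over link probabilities $\mu$. That problem may have several local solutions. Choi (2025) adds an $\ell_2$ penalty to remove them, which leads to the bilevel problem
\begin{gather*}
\max_{\nu,\gamma}\ \big\{Q_{\nu,\gamma}(g)-\psi_\epsilon(\nu,\gamma)\big\},\tag{Upper level}\\
\psi_\epsilon(\nu,\gamma)=\max_{\mu}\ \big\{Q_{\nu,\gamma}(\mu)-H(\mu)-\epsilon\|\mu\|^2\big\}.\tag{Lower level}
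\end{gather*}
Here $g$ is the observed network, $\nu$ is the vector of direct link payoffs, $Q$ is the potential and $H$ is the negative entropy. The main empirical finding of that paper is a perfect rate of sign recovery for $\gamma$. It leaves open both consistency and the choice of $\epsilon$.

Uniqueness at the lower level calls for a large $\epsilon$. This paper asks how large $\epsilon$ can be before the solution of the bilevel problem has the wrong sign. In the worst case over covariates, the answer is of order $|\gamma|/\sqrt n$.

Section~\ref{s2} states the contributions and discusses earlier work. Section~\ref{s3} defines the model and the estimator, and Section~\ref{s4} identifies the statistic that decides the estimated sign. Section~\ref{s5} gives the theorems. Section~\ref{s6} compares them with the simulations in Choi (2025), and Section~\ref{s7} concludes. Proofs are in Appendix A.

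\section{Contributions and literature review}\label{s2}

\subsection{Contributions}

First, I prove a finite-sample guarantee for the estimated sign in the model with dyadic covariates, a triangle term and bounded payoffs (Theorem~\ref{t1}). It requires no weak dependence, no uniqueness of the mean-field solution and no rank condition. The guarantee comes from the error of the mean-field approximation. The approximation is exact at $\gamma=0$, but it overstates the log-likelihood at the truth by at least a constant times $\gamma^2n$. This surplus keeps the estimate on the correct side of zero, and the penalty can use up at most $\epsilon^2n^2$ of it.

Second, I show that this accounting is tight up to constants (Theorem~\ref{t2}). I construct models with two binary attributes in which the regularization path starts with the correct sign, changes sign at a weight of order $|\gamma|/\sqrt n$, and has the wrong sign at all larger weights. No rule that selects $\epsilon$ from that range can help, even if it uses the data. For fixed $\gamma$ the model can be taken independent of $n$. Hence the regularized estimator is inconsistent in general for every fixed $\epsilon>0$.

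Third, I describe which penalties escape. The reversal occurs for every convex real-analytic penalty applied link by link, except for multiples of the entropy plus affine terms. Such a penalty only reparametrizes the model. A data-dependent penalty does better. If the $\ell_2$ penalty is centered at the fitted probabilities of a logit regression, the lower-level Hessian is unchanged and the sign guarantee holds for all $\epsilon$.

Fourth, I bound what any estimator can do (Theorem~\ref{t3}). The order $\gamma^2n$ of the error exponent is best possible. In the model without covariates, which is the one simulated in Choi (2025), the penalty has no effect on the sign statistic, so those experiments could not reveal the reversal.

\subsection{Related literature}

\subsubsection{Variational estimation}

Chatterjee and Diaconis (2013) derive the limiting variational formula for the ERGM. They observe that different parameters can share a graph limit. Chatterjee and Dembo (2016), Eldan (2018) and Mele and Zhu (2023) bound the mean-field error from above. Such bounds do not locate the maximizer when the limiting likelihood is flat, and Mele and Zhu list consistency as an open problem. The present argument uses a bound from below. I know of no earlier theorem on sign recovery by the mean-field estimator, with or without a penalty.

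That convexified likelihoods can be inconsistent is known for graphical models (Wainwright, 2006). A link-by-link penalty also acts like a misspecified link function in binary choice, a problem studied by Ruud (1983) and Li and Duan (1989). What is new here is the reversal of the sign and the scale at which it occurs.

\subsubsection{Inference from one dense network}

Bresler and Nagaraj (2018) find the detection scale $n^{-1/2}$ for a two-star interaction, and Mukherjee and Xu (2023) construct consistent estimators in the two-star model. Ding and Fang (2024) and Winstein (2026) study how ERGMs differ from Erd\H{o}s--R\'enyi graphs beyond the graph limit. Fang et al.\ (2025), Deb (2025) and Liu et al.\ (2026) prove limit theorems for subgraph counts and for pseudolikelihood. These results concern models without covariates, in restricted parameter regions. Theorem~\ref{t1} allows both signs of $\gamma$, symmetry breaking and, for fixed $\gamma$, up to order $n/\log n$ covariates. Theorem~\ref{t3} is a routine likelihood-ratio calculation in the spirit of this literature, included as a benchmark.

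Comparing the observed triangle count with that of a fitted dyadic model is an established specification test (Dzemski, 2019). Section~\ref{s4} shows that the bilevel estimator makes such a comparison implicitly.

\subsubsection{Maximized likelihoods}

The proof of Theorem~\ref{t1} sums a maximized likelihood over all data sets. This device is due to Shtarkov (1987) and is standard in minimum description length theory (Gr\"unwald, 2007). For logistic regression, see Jacquet et al.\ (2021). I include a short proof of the bound that I need and claim no novelty for it.

\section{ERGM and its regularized mean-field likelihood}\label{s3}

\subsection{The model}

Let $n\ge3$, let $E$ be the set of $N=\binom n2$ pairs of nodes, and let $g\in\{0,1\}^E$ be the network. The inner product $\ip\cdot\cdot$ and the norm $\|\cdot\|$ are Euclidean on $\R^E$. For $\mu\in[0,1]^E$ put
\[
T(\mu)=\frac1n\sum_{i<j<k}\mu_{ij}\mu_{jk}\mu_{ik},\qquad
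Q_{\nu,\gamma}(\mu)=\ip\nu\mu+\gamma T(\mu).
\]

\begin{definition}[ERGM with covariates]
A \emph{design} is a subspace $V\subseteq\R^E$ of dimension $d$ that contains the constants. It is the span of the dyadic covariates, including the intercept. For $\nu\in V$ and $\gamma\in\R$,
\[
\pi_{\nu,\gamma}(g)=\exp\{Q_{\nu,\gamma}(g)-\psi(\nu,\gamma)\},\qquad
\psi(\nu,\gamma)=\log\sum_{g'}\exp Q_{\nu,\gamma}(g').
\]
\end{definition}

This is the model of Choi (2025) without the two-star term, which is also absent from the simulations there.

\subsection{The estimator}

Let $h(x)=x\log x+(1-x)\log(1-x)$ and $H(\mu)=\sum_eh(\mu_e)$. Then $h'$ is the logit function and $h''\ge4$. For a continuous convex penalty $R$ on $[0,1]^E$ and a weight $\epsilon\ge0$, define
\[
\psi_\epsilon(\nu,\gamma)=\max_{\mu\in[0,1]^E}\{Q_{\nu,\gamma}(\mu)-H(\mu)-\epsilon R(\mu)\},\qquad
\ell_\epsilon(\nu,\gamma)=Q_{\nu,\gamma}(g)-\psi_\epsilon(\nu,\gamma).
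\]
For the $\ell_2$ penalty $R(\mu)=\|\mu\|^2$, the function $-\ell_\epsilon/n^2$ is Choi's upper-level objective. The values of $\epsilon$ and $\gamma$ are the same as there. The vector $\nu$ is doubled because each pair is counted once.

\begin{definition}[Regularized estimator]
Fix a compact interval $J$ with $0$ in its interior. The estimator $\hat\gamma_\epsilon$ is any maximizer over $J$ of the profile likelihood $L_\epsilon(\gamma)=\sup_{\nu\in V}\ell_\epsilon(\nu,\gamma)$.
\end{definition}

The profile likelihood is concave, and it is finite by Lemma~\ref{lsign}, so a maximizer exists. All results hold for every choice of maximizer.

\section{The sign of the regularized estimator}\label{s4}

The lower-level problem may be hard when $\gamma\neq0$, but the sign of $\hat\gamma_\epsilon$ is decided by a convex problem. Define the \emph{dyadic fit} and the \emph{triangle excess} by
\[
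\hat\mu_\epsilon=\argmin\big\{H(\mu)+\epsilon R(\mu):\ \mu\in[0,1]^E,\ \mu-g\perp V\big\},\qquad
U_\epsilon=T(g)-T(\hat\mu_\epsilon).
\]
The minimizer is unique by strong convexity. When the logit regression of $g$ on the covariates has a solution, $\hat\mu_0$ is its vector of fitted probabilities. Lemma~\ref{lsign} shows that
\begin{equation}\label{sign}
U_\epsilon\ne0\quad\Longrightarrow\quad \hat\gamma_\epsilon U_\epsilon>0 .
\end{equation}
Thus the estimator reports positive transitivity when the network has more triangles than the dyadic fit, and negative transitivity when it has fewer. The penalty matters because it distorts that fit.

The same lemma shows that every $(\nu,\gamma)$ with $\ell_\epsilon(\nu,\gamma)>L_\epsilon(0)$ satisfies $\gamma U_\epsilon>0$. The results below therefore also apply to any algorithm whose output improves on the best fit with $\gamma=0$.

\section{Theoretical analysis of sign recovery}\label{s5}

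\subsection{Assumptions}

The guarantee needs only one assumption. It keeps the link probabilities away from $0$ and $1$.

\begin{assumption}[Bounded payoffs]\label{a1}
The network is drawn from $\pi_{\nu,\gamma}$, where $\nu\in V$, $\|\nu\|_\infty\le B$ and $0<|\gamma|\le B$, for some $B\ge1$.
\end{assumption}

The counterexample covers the following penalties. The $\ell_2$ penalty is the case $r(x)=x^2$.

\begin{assumption}[Link-by-link penalty]\label{a2}
$R(\mu)=\sum_er(\mu_e)$, where $r$ is continuous and convex on $[0,1]$ and real-analytic on $(0,1)$. Such a penalty is called \emph{entropic} if $r-c_0h$ is affine for some $c_0\ge0$.
\end{assumption}

\subsection{Theorems}

The first theorem controls a whole initial segment of the regularization path.

\begin{theorem}[Sign recovery]\label{t1}
Let Assumption~\ref{a1} hold. Put $v_B=e^{2B}/(1+e^{2B})^2$ and $c_B=v_B^3/(500B)$.
\begin{enumerate}
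\item[(i)] For the $\ell_2$ penalty and every $\bar\epsilon\ge0$,
\[
\pi_{\nu,\gamma}\big(\gamma\hat\gamma_\epsilon\le0\text{ for some }\epsilon\in[0,\bar\epsilon]\big)
\le\exp\big(2d\log n+\bar\epsilon^{\,2}n^2-c_B\gamma^2n\big).
\]
\item[(ii)] For an entropic penalty, and for the centered penalty $R(\mu)=\|\mu-\hat\mu_0\|^2$,
\[
\pi_{\nu,\gamma}\big(\gamma\hat\gamma_\epsilon\le0\text{ for some }\epsilon\ge0\big)
\le\exp\big(2d\log n-c_B\gamma^2n\big).
\]
\end{enumerate}
\end{theorem}

The second theorem shows that the term $\bar\epsilon^{\,2}n^2$ cannot be reduced by more than a constant factor. Let $n$ be divisible by four. Give each agent two binary attributes $X_i\in\X=\{0,1\}^2$, with $n/4$ agents of each type. A function $u:\X\to\R$ is identified with the vector $u_{ij}=u(X_i+X_j)$, where addition is modulo two. Thus $u_{ij}$ depends only on which attributes the two agents share.

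\begin{theorem}[Sign reversal]\label{t2}
Let the penalty satisfy Assumption~\ref{a2} and not be entropic, and let $B\ge1$. There are positive constants $B'\ge B$, $a_0$, $C$ and $n_0$, depending only on $r$ and $B$, with the following property.

For every $\gamma$ with $0<|\gamma|\le B$ there are a payoff $\nu\in\R^\X$ with $\|\nu\|_\infty\le B'$ and three-dimensional designs $V_a\subset\R^\X$, $a\in[0,a_0]$, each containing $\nu$. They do not depend on $n$. For every $n\ge n_0$ divisible by four, with $\pi_{\nu,\gamma}$-probability at least $1-4e^{-\gamma^2n}$:
\begin{enumerate}
\item[(i)] under the design $V_a$ with $C/\sqrt n\le a\le a_0$, we have $\gamma\hat\gamma_\epsilon<0$ for all $\epsilon\ge C|\gamma|a$;
\item[(ii)] under the design $V_0$, we have $\gamma\hat\gamma_\epsilon<0$ for all $\epsilon\ge C/\sqrt n$.
\end{enumerate}
\end{theorem}

In this example there are four classes of pairs and three covariates, so one direction is left unexplained. The parameter $a$ measures how much the expected number of common friends varies in that direction. The penalty pushes the dyadic fit along it, adding triangles when $\gamma>0$ and removing them when $\gamma<0$. Once this change exceeds the true triangle excess, the sign flips.

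Taking $a=C/\sqrt n$ in Theorem~\ref{t2}, and applying Theorem~\ref{t1} with $B'$ in place of $B$, gives the threshold.

\begin{corollary}[Critical weight]
Use the $\ell_2$ penalty and fix $d\ge3$. Let $|\gamma_n|\le B$ and $n\gamma_n^2/\log n\to\infty$, with $n$ divisible by four. Consider the supremum of the probability that $\gamma_n\hat\gamma_{\epsilon_n}\le0$, over designs of dimension at most $d$ and payoffs with $\|\nu\|_\infty\le B'$. It tends to
\[
0\quad\text{if }\ \epsilon_n\le\sqrt{c_{B'}/2}\;\frac{|\gamma_n|}{\sqrt n},
\qquad\qquad
1\quad\text{if }\ \epsilon_n\ge C^2\,\frac{|\gamma_n|}{\sqrt n}.
\]
\end{corollary}

The convergence analysis in Choi (2025) assumes a Polyak--\L ojasiewicz (PL) inequality at the lower level throughout the parameter space. If that space extends past the critical value $27/8$ of the edge-triangle model (Radin and Yin, 2013), the assumption forces $\epsilon$ above the threshold.

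\begin{corollary}[The PL inequality conflicts with sign recovery]
Use the $\ell_2$ penalty and fix $\bar\gamma>27/8$. Suppose that, with weight $\epsilon_n$, the lower-level problem satisfies a PL inequality at $(\nu,\bar\gamma)$ for every constant $\nu$. Then for every $\gamma\ne0$, in the model of Theorem~\ref{t2}(ii), $\gamma\hat\gamma_{\epsilon_n}<0$ with probability tending to one.
\end{corollary}

To see this, choose the constant $\nu$ that makes $\mu\equiv2/3$ stationary. Under a PL inequality a stationary point is a global optimum. The second-order condition in the constant direction then gives $9/2+2\epsilon_n\ge\frac43\bar\gamma(1-2/n)$. Hence $\liminf\epsilon_n>0$, and Theorem~\ref{t2}(ii) applies.

The last theorem concerns all estimators, in the model without covariates. For $p\in(0,1)$ put
\[
\kappa(p)^2=\frac{1-2p}{2\log((1-p)/p)},\qquad
\sigma_p^2=\frac{p^4(1-p)^2}{2}+\frac{p^3(1-p)^3}{6},
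\]
with $\kappa(1/2)=1/2$. The function $\kappa$ is continuous, is at most $1/2$, and tends to $0$ as $p\to0$.

\begin{theorem}[Limits for all estimators]\label{t3}
Let $V$ consist of the constants and fix $p\in(0,1)$. For $\gamma>0$, let $\pi^\pm$ be the ERGM with triangle coefficient $\pm\gamma$ and payoff $h'(p)\mp\gamma p^2(1-2/n)$. Let $\tilde\gamma$ be any estimator, possibly randomized.
\begin{enumerate}
\item[(i)] If $\kappa(p)\gamma\le1/16$, then $\pi^+(\tilde\gamma\le0)+\pi^-(\tilde\gamma\ge0)\ge\frac12e^{-32\gamma^2n}$.
\item[(ii)] If $\gamma=u/\sqrt n$ with $u>0$ fixed, then
\[
\limsup_{n\to\infty}\ \tfrac12\big[\pi^+(\tilde\gamma>0)+\pi^-(\tilde\gamma<0)\big]\le\Phi(u\sigma_p),
\]
where $\Phi$ is the standard normal distribution function. The $\ell_2$-regularized estimator attains this limit for every sequence of weights.
\end{enumerate}
\end{theorem}

\section{Comparison with numerical simulations}\label{s6}

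Choi (2025) simulates the model without covariates at $\nu=-2$ and $\gamma=\pm1$. There $p\approx0.119$ and $\sigma_p\approx0.0165$. The table sets the limit in Theorem~\ref{t3}(ii), evaluated at $u=\sqrt n$, beside the unperturbed sign recovery rates in Appendix C of that paper, averaged over the two signs. The comparison is only illustrative. The limit is asymptotic, and the intercepts of $\pi^+$ and $\pi^-$ differ slightly.

\begin{center}
\begin{tabular}{lccc}
\toprule
Sign recovery (\%) & $n=50$ & $n=100$ & $n=200$\\
\midrule
$\Phi(\sigma_p\sqrt n)$ & 54.6 & 56.5 & 59.2\\
Monte Carlo maximum likelihood, as reported & 53.4 & 56.2 & 61.5\\
Pseudolikelihood, as reported & 53.5 & 55.4 & 60.7\\
Regularized bilevel algorithm, as reported & 100 & 100 & 100\\
\bottomrule
\end{tabular}
\end{center}

The two classical methods are close to the theoretical limit. The bilevel algorithm was started at the truth, or within distance one of it in each coordinate, so its starting value already had the correct sign. Under perturbations drawn from $U[-1,1]$, its reported standard errors are about $0.58$, which is the standard deviation of the perturbation itself. This suggests that the last row reflects the starting values. Theorem~\ref{t1} does confirm sign recovery by the exact maximizer for large $n$, provided the weight is small enough or the penalty is centered.

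\section{Conclusion}\label{s7}

In an ERGM with bounded payoffs, covariates and a triangle term, the mean-field estimator recovers the sign of $\gamma$ in every phase once $n\gamma^2\gg d\log n$. An uncentered $\ell_2$ penalty preserves this property uniformly only up to a weight of order $|\gamma|/\sqrt n$. A researcher who needs a larger weight for numerical reasons should center the penalty at the logit fit.

Several questions remain. First, the constants are not optimized, and for large $B$ the example uses a low, though fixed, link density. Second, Theorem~\ref{t1} needs $n\gamma^2$ to exceed a multiple of $\log n$, whereas Theorem~\ref{t3} only shows that it must diverge. Third, the guarantee concerns the sign and not the magnitude of $\gamma$. Finally, it does not cover models with an unknown two-star coefficient, because the mean-field approximation is then no longer exact at $\gamma=0$.

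\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. \emph{Electronic Communications in Probability} 18.

Bresler, G. and Nagaraj, D. (2018). Optimal single sample tests for structured versus unstructured network data. \emph{Conference on Learning Theory}.

Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. \emph{Advances in Mathematics} 299.

Chatterjee, S. and Diaconis, P. (2013). Estimating and understanding exponential random graph models. \emph{Annals of Statistics} 41.

Choi, Y. (2025). Variational regularized bilevel estimation for exponential random graph models. arXiv:2512.07176.

Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

Ding, W.-Y. and Fang, X. (2024). Second-order approximation of exponential random graph models. arXiv:2401.01467.

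Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved heterogeneity. \emph{Review of Economics and Statistics} 101.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis} 28.

Fang, X., Liu, S.-H., Su, Z. and Wang, X. (2025). Conditional central limit theorems for exponential random graphs. arXiv:2506.15159.

Gr\"unwald, P. (2007). \emph{The Minimum Description Length Principle}. MIT Press.

Jacquet, P., Shamir, G. and Szpankowski, W. (2021). Precise minimax regret for logistic regression with categorical feature values. \emph{Algorithmic Learning Theory}.

Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. \emph{Memoirs of the American Mathematical Society} 111(534).

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. \emph{Uncertainty in Artificial Intelligence}.

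Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Annals of Statistics} 17.

Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Fluctuations of subgraph counts in exponential random graphs. arXiv:2610.28078.

Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica} 85.

Mele, A. and Zhu, L. (2023). Approximate variational estimation for a model of network formation. \emph{Review of Economics and Statistics} 105.

Mukherjee, S. and Xu, Y. (2023). Statistics of the two star ERGM. \emph{Bernoulli} 29.

Radin, C. and Yin, M. (2013). Phase transitions in exponential random graphs. \emph{Annals of Applied Probability} 23.

Ruud, P. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. \emph{Econometrica} 51.

Shtarkov, Y. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23.

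Wainwright, M. (2006). Estimating the ``wrong'' graphical model: benefits in the computation-limited setting. \emph{Journal of Machine Learning Research} 7.

Winstein, V. (2026). Wasserstein distances between ERGMs and Erd\H{o}s--R\'enyi models. arXiv:2601.14170.
\par\endgroup

\section*{Appendix A}

On $[0,1]^E$ the entries of $\nabla T$ lie in $[0,1]$, so $T$ is $\sqrt N$-Lipschitz. The Hessian of $T$ has nonnegative entries and row sums at most $2$. Hence the Taylor remainder at $w\in(0,1)^E$,
\[
Y_w(\mu)=T(\mu)-T(w)-\ip{\nabla T(w)}{\mu-w},
\]
satisfies
\begin{equation}\label{rem}
|Y_w(\mu)|\le\|\mu-w\|^2 .
\end{equation}
With $x=g-w$,
\begin{equation}\label{exp}
nY_w(g)=\sum_{i<j<k}\big(w_{jk}x_{ij}x_{ik}+w_{ik}x_{ij}x_{jk}+w_{ij}x_{ik}x_{jk}+x_{ij}x_{ik}x_{jk}\big).
\end{equation}
Let $\PP_w$ and $\E_w$ refer to independent links with probabilities $w$, and write $Y_w$ for $Y_w(g)$. Then $\E_wY_w=0$. The lemmata used below are proved at the end.

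\subsection*{Proof of Theorem \ref{t1}}

Put $K_\epsilon=H(\hat\mu_\epsilon)-H(\hat\mu_0)$. Both fits lie in the same convex set, on which $\hat\mu_0$ minimizes the $4$-strongly convex function $H$ and $\hat\mu_\epsilon$ minimizes $H+\epsilon R$. For the $\ell_2$ penalty it follows that
\[
2\|\hat\mu_\epsilon-\hat\mu_0\|^2\le K_\epsilon\le\epsilon\big(R(\hat\mu_0)-R(\hat\mu_\epsilon)\big)\le2\epsilon\sqrt N\,\|\hat\mu_\epsilon-\hat\mu_0\|.
\]
Therefore $K_\epsilon\le2\epsilon^2N\le\epsilon^2n^2$.

Let $g$ be a network with $\gamma\hat\gamma_\epsilon\le0$ for some $\epsilon\le\bar\epsilon$. By \eqref{sign}, $\gamma T(g)\le\gamma T(\hat\mu_\epsilon)$. Also $\ip\nu g=\ip\nu{\hat\mu_\epsilon}$, because $\nu\in V$. Hence
\[
Q_{\nu,\gamma}(g)\le Q_{\nu,\gamma}(\hat\mu_\epsilon)\le\psi_0(\nu,\gamma)+H(\hat\mu_\epsilon)\le\psi_0(\nu,\gamma)+H(\hat\mu_0)+\bar\epsilon^{\,2}n^2 .
\]
The mean-field formula is exact for independent links, that is, $\psi_0(\nu',0)=\psi(\nu',0)$. So Lemma~\ref{lsign} gives $H(\hat\mu_0)=L_0(0)=\sup_{\nu'\in V}\log\pi_{\nu',0}(g)$. Consequently
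\[
\pi_{\nu,\gamma}(g)\le\exp\big\{\bar\epsilon^{\,2}n^2-[\psi(\nu,\gamma)-\psi_0(\nu,\gamma)]\big\}\ \sup_{\nu'\in V}\pi_{\nu',0}(g).
\]
Sum over all such $g$ and apply Lemmas~\ref{lsum} and~\ref{lgap}. This proves (i).

In (ii), the fit $\hat\mu_0$ minimizes both $H$ and $R$ over the feasible set. For an entropic penalty this uses the fact that $\sum_e\mu_e$ is constant on that set. Thus $\hat\mu_\epsilon=\hat\mu_0$ and $K_\epsilon=0$ for all $\epsilon$, and the same argument applies. Lemma~\ref{lsign} is a statement about a fixed $g$, so it allows $R$ to depend on $g$.\qed

\subsection*{Proof of Theorem \ref{t2}}

For $u,u'\in\R^\X$ put
\[
\ix u{u'}=\frac14\sum_zu(z)u'(z),\qquad (u*u')(z)=\frac14\sum_yu(y)u'(y+z).
\]
The number of pairs with $X_i+X_j=z$ is $N_z=n^2/8$ for $z\ne0$, and $N_0=n^2/8-n/2$. Counting common neighbors gives
\begin{equation}\label{grad}
\nabla T(u)=u*u-\tfrac2n\,u(0)\,u .
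\end{equation}
Let $\varsigma$ be the sign of $\gamma$, and take $W,D_0,\delta,b$ from Lemma~\ref{lgeo}. All constants below depend only on $r$, $B$ and $\varsigma$. At the end we take the worse constant over the two signs.

\medskip\noindent\textbf{Step 1: the model.}
Set $\nu=h'(W)-\gamma\,W*W$ and $B'=\|h'(W)\|_\infty+B$. By Lemma~\ref{lgeo}(b) there is a unique $D_a\in\R^\X$ with
\[
\ix1{D_a}=0,\quad \ix{h'(W)}{D_a}=|\gamma|a,\quad \ix{r'(W)}{D_a}=-b,\quad \ix{W*W}{D_a}=\varsigma a .
\]
It satisfies $D_a=D_0+O(a)$ uniformly in $|\gamma|\le B$. Let $V_a=\{u:\ix u{D_a}=0\}$. This space has dimension three and contains $1$ and $\nu$.

\medskip\noindent\textbf{Step 2: a likely event.}
Define
\[
\tilde Y(\mu)=T(\mu)-T(W)-\ip{W*W}{\mu-W}=Y_W(\mu)-\tfrac2nW(0)\ip W{\mu-W}.
\]
Then $\pi_{\nu,\gamma}(g)$ is proportional to $\PP_W(g)e^{\gamma\tilde Y(g)}$. Since $\E_W\tilde Y=0$, the normalizing constant is at least one, and so
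\begin{equation}\label{dom}
\pi_{\nu,\gamma}(g)\le\PP_W(g)\,e^{\gamma\tilde Y(g)} .
\end{equation}
Lemmas~\ref{lmgf} and~\ref{lgeo}(a) give $\E_We^{4\gamma Y_W}\le e^{256\gamma^2n}$. The linear form $\tilde Y-Y_W$ has coefficients at most $2/n$ in absolute value, so Hoeffding's lemma gives $\E_We^{4\gamma(\tilde Y-Y_W)}\le e^{4\gamma^2}$. By Cauchy--Schwarz,
\begin{equation}\label{two}
\E_We^{2\gamma\tilde Y}\le e^{130\gamma^2n}.
\end{equation}
It follows from \eqref{dom} and \eqref{two} that $\pi_{\nu,\gamma}(\gamma\tilde Y>131\gamma^2n)\le e^{-\gamma^2n}$.

Let $\bar g\in\R^\X$ be the link densities of $g$ in the four classes of pairs, and put $\varrho=33|\gamma|/\sqrt n$. For $n\ge8$ we have $N_z\ge n^2/16$, so $\PP_W(\|\bar g-W\|_\infty>\varrho)\le8e^{-n^2\varrho^2/8}$. By \eqref{dom}, \eqref{two} and Cauchy--Schwarz, this event has $\pi_{\nu,\gamma}$-probability at most
\[
\sqrt8\,\exp\big(65\gamma^2n-n^2\varrho^2/16\big)\le3e^{-\gamma^2n}.
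\]
Thus, with probability at least $1-4e^{-\gamma^2n}$,
\begin{equation}\label{good}
\gamma\tilde Y(g)\le131\gamma^2n\qquad\text{and}\qquad\|\bar g-W\|_\infty\le\varrho .
\end{equation}
The rest of the proof is deterministic and assumes \eqref{good}.

Since $g-\bar g$ is orthogonal to $W*W$, we have $T(g)-T(\bar g)=\tilde Y(g)-\tilde Y(\bar g)$. By \eqref{rem}, $|\tilde Y(\bar g)|\le N\varrho^2+2N\varrho/n$. Hence, for any $M\ge164+545B$,
\begin{equation}\label{excess}
\gamma\,[T(g)-T(\bar g)]\le M\gamma^2n .
\end{equation}

\medskip\noindent\textbf{Step 3: the dyadic fit lies on a line.}
Averaging $\mu$ within each class of pairs preserves the constraint $\mu-g\perp V_a$ and does not increase $H+\epsilon R$. By uniqueness, $\hat\mu_\epsilon\in\R^\X$. Put $\tilde D(z)=n^2D_a(z)/(8N_z)$. Then $\tilde D=D_a+O(1/n)$, and $\ip u{\tilde D}=\frac{n^2}2\ix u{D_a}$ for all $u\in\R^\X$. So $\tilde D$ spans the orthogonal complement of $V_a$ in $\R^\X$ with respect to $\ip\cdot\cdot$. Writing $\mu_s=\bar g+s\tilde D$, we conclude that $\hat\mu_\epsilon=\mu_{\hat s}$ for some real $\hat s$.

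Define
\[
k_h(s)=\ix{h'(\mu_s)}{D_a},\qquad k_r(s)=\ix{r'(\mu_s)}{D_a},\qquad k_T(s)=\varsigma\ix{\nabla T(\mu_s)}{D_a}.
\]
After multiplication by $n^2/2$, these are the derivatives of $H$, $R$ and $\varsigma T$ along the line. As $a\to0$ and $n\to\infty$, we have $D_a\to D_0$, $\tilde D\to D_0$ and $\mu_s\to W+sD_0$. The convergence is uniform in $s\in[0,\delta/2]$, in $\gamma$, and in $g$ satisfying \eqref{good}. By Lemma~\ref{lgeo}(a), (c), (d) and \eqref{grad}, we can therefore fix $a_0$ and $n_0$ so that, for $a\le a_0$ and $n\ge n_0$:
\begin{itemize}
\item $\mu_s$ stays in a fixed compact subset of $(0,1)^\X$ for $s\in[0,\delta/2]$;
\item $k_h(\delta/2)>0$ and $k_r(\delta/2)>0$;
\item $k_T'\ge\delta/2$ on $[0,\delta/2]$.
\end{itemize}
The functions $h'$ and $r'$ are Lipschitz on compact subintervals of $(0,1)$. After enlarging $M$, the equations defining $D_a$ give, for $s\in[0,\delta/2]$,
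\begin{equation}\label{ks}
k_h(s)\le|\gamma|a+M(\varrho+s),\quad
k_r(s)\le-b+M(\varrho+s),\quad
k_T(s)\ge a-\frac M{\sqrt n}+\frac{\delta s}2 .
\end{equation}

\medskip\noindent\textbf{Step 4: the fit overshoots.}
Take $C\ge2M$. In case (i) let $s_0=\varrho$. In case (ii) let $s_0=\max(33B,8M/\delta)/\sqrt n$. In both cases
\begin{equation}\label{s0}
s_0\ge\varrho,\qquad a+\delta s_0/4\ge2M/\sqrt n .
\end{equation}
Enlarge $n_0$ so that $s_0<\delta/2$ and $2Ms_0\le b/2$. By \eqref{ks},
\[
k_h(s_0)+\epsilon k_r(s_0)\le|\gamma|a+2Ms_0-\epsilon b/2 .
\]
In case (i), $2Ms_0\le33|\gamma|a$. In case (ii), $a=0$ and $s_0$ is a constant times $n^{-1/2}$. So for $C$ large enough, the right side is negative for every $\epsilon$ in the stated range. The convex function $s\mapsto(H+\epsilon R)(\mu_s)$ then has negative derivative at $s_0$ and positive derivative at $\delta/2$. Hence $s_0<\hat s<\delta/2$. By \eqref{ks} and \eqref{s0},
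\begin{align*}
\gamma\,[T(\hat\mu_\epsilon)-T(\bar g)]&=\frac{|\gamma|n^2}2\int_0^{\hat s}k_T(s)\,ds
\ge\frac{|\gamma|n^2}2\,\hat s\Big(a-\frac M{\sqrt n}+\frac{\delta\hat s}4\Big)\\
&\ge\frac{|\gamma|n^2}2\cdot\frac{\varrho M}{\sqrt n}=\frac{33}2M\gamma^2n .
\end{align*}
Together with \eqref{excess}, this gives $\gamma U_\epsilon<0$. By \eqref{sign}, $\gamma\hat\gamma_\epsilon<0$.\qed

\subsection*{Proof of Theorem \ref{t3}}

Take $w\equiv p$, and write $Y=Y_w$ and $\Lambda(t)=\log\E_we^{tY}$. Since $\nabla T(w)\equiv p^2(1-2/n)$, we have $\pi^\pm=\PP_w\,e^{\pm\gamma Y-\Lambda(\pm\gamma)}$.

(i) The sum of the two error probabilities is at least
\[
\sum_g\min(\pi^+,\pi^-)\ge\frac12\Big(\sum_g\sqrt{\pi^+\pi^-}\Big)^2=\frac12e^{-\Lambda(\gamma)-\Lambda(-\gamma)} .
\]
Apply Lemma~\ref{lmgf}.

(ii) Let $v=p(1-p)$. Consider the sum of $x_{ij}x_{ik}$ over two-stars and the sum of $x_{ij}x_{ik}x_{jk}$ over triangles of the complete graph. Under $\PP_w$, after division by $n^{3/2}$, they converge jointly to independent centered normals with variances $v^2/2$ and $v^3/6$ (Janson, 1994). By \eqref{exp}, $Y/\sqrt n\Rightarrow\mathcal N(0,\sigma_p^2)$.

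By Lemma~\ref{lmgf}, the variables $e^{\pm\gamma Y}$ are bounded in $L^2(\PP_w)$ for large $n$, and hence uniformly integrable. So $\Lambda(\pm\gamma)\to u^2\sigma_p^2/2$, and $Y/\sqrt n\Rightarrow\mathcal N(\pm u\sigma_p^2,\sigma_p^2)$ under $\pi^\pm$. The average success probability is maximized by the likelihood-ratio rule, which reports a positive sign when $2\gamma Y>\Lambda(\gamma)-\Lambda(-\gamma)$. Its success probability tends to $\Phi(u\sigma_p)$.

For the regularized estimator, Jensen's inequality shows that $\hat\mu_\epsilon$ is the constant $\bar g=N^{-1}\sum_eg_e$ for every $\epsilon$. By \eqref{rem}, $|U_\epsilon-Y(g)|=|Y(\bar g)|\le N(\bar g-p)^2$. This is bounded in probability under $\PP_w$, and also under $\pi^\pm$ by the $L^2$ bound. So $U_\epsilon/\sqrt n$ has the same limits as $Y/\sqrt n$, and \eqref{sign} finishes the proof.\qed

\subsection*{Lemmata}

\begin{lemma}[Profile likelihood near zero]\label{lsign}
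For every $g$ and every continuous convex $R$, we have $L_\epsilon(0)=(H+\epsilon R)(\hat\mu_\epsilon)$, and for all real $t$,
\[
tU_\epsilon-Nt^2/8\le L_\epsilon(t)-L_\epsilon(0)\le tU_\epsilon .
\]
In particular, \eqref{sign} holds.
\end{lemma}

\begin{proof}
Write $S=H+\epsilon R$. By definition,
\begin{equation}\label{dual}
\ell_\epsilon(\nu,t)=\min_{\mu\in[0,1]^E}\big\{S(\mu)+\ip\nu{g-\mu}+t\,[T(g)-T(\mu)]\big\}.
\end{equation}
At $t=0$ the expression in braces is affine in $\nu$, and it is continuous and convex in $\mu$ on a compact convex set. The minimax theorem gives $L_\epsilon(0)=S(\hat\mu_\epsilon)$. Substituting $\mu=\hat\mu_\epsilon$ in \eqref{dual} gives the upper bound.

Choose $\nu_k\in V$ with $\ell_\epsilon(\nu_k,0)\to L_\epsilon(0)$, and let $\mu_k$ attain the minimum in \eqref{dual} at $(\nu_k,0)$. By strong convexity,
\[
S(\mu)+\ip{\nu_k}{g-\mu}\ge\ell_\epsilon(\nu_k,0)+2\|\mu-\mu_k\|^2\qquad\text{for all }\mu .
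\]
Taking $\mu=\hat\mu_\epsilon$ shows that $\mu_k\to\hat\mu_\epsilon$. Since $T$ is $\sqrt N$-Lipschitz,
\[
\ell_\epsilon(\nu_k,t)\ge\ell_\epsilon(\nu_k,0)+t\,[T(g)-T(\mu_k)]+\min_{y\ge0}\{2y^2-|t|\sqrt N\,y\}.
\]
The minimum equals $-Nt^2/8$, and letting $k\to\infty$ gives the lower bound.

If $U_\epsilon\ne0$, the lower bound provides $t\in J$ with $L_\epsilon(t)>L_\epsilon(0)$. The upper bound then gives $\hat\gamma_\epsilon U_\epsilon>0$.
\end{proof}

\begin{lemma}[Sum of maximized logit likelihoods]\label{lsum}
$\sum_g\sup_{\nu\in V}\pi_{\nu,0}(g)\le n^{2d}$.
\end{lemma}

\begin{proof}
Let $(\xi_e)$ be independent standard logistic variables. The network $\{e:\nu_e>\xi_e\}$ has law $\pi_{\nu,0}$. Let $\mathcal F(\xi)$ be the family of these networks as $\nu$ ranges over $V$. Then $\sup_\nu\pi_{\nu,0}(g)\le\Pr(g\in\mathcal F(\xi))$, so the sum is at most $\E|\mathcal F(\xi)|$.

For each set of $d+1$ pairs, fix a nonzero $\alpha\perp V$ supported on it. Almost surely $\ip\alpha\xi\ne0$, and after changing the sign of $\alpha$ we may assume $\ip\alpha\xi>0$. If some member of $\mathcal F(\xi)$ had trace $\{e:\alpha_e>0\}$ on this set, we would get $0\le\ip\alpha{\nu-\xi}=-\ip\alpha\xi<0$. So $\mathcal F(\xi)$ has VC dimension at most $d$. The Sauer--Shelah lemma gives $|\mathcal F(\xi)|\le\sum_{k\le d}\binom Nk\le(N+1)^d\le n^{2d}$.
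\end{proof}

\begin{lemma}[The mean-field error is not small]\label{lgap}
Under Assumption~\ref{a1}, $\psi(\nu,\gamma)-\psi_0(\nu,\gamma)\ge c_B\gamma^2n$.
\end{lemma}

\begin{proof}
Let $w$ be any global maximizer of $Q_{\nu,\gamma}-H$. It is interior because $h'$ diverges at $0$ and $1$. Hence $h'(w)=\nu+\gamma\nabla T(w)$, which implies $|h'(w_e)|\le2B$ and $v_e:=w_e(1-w_e)\ge v_B$. Since $\log\PP_w(g)=H(w)+\ip{h'(w)}{g-w}$,
\[
Q_{\nu,\gamma}(g)=\psi_0(\nu,\gamma)+\log\PP_w(g)+\gamma Y_w(g).
\]
By the Gibbs variational principle, for any law $\PP'$ with expectation $\E'$,
\begin{equation}\label{gibbs}
\psi-\psi_0=\log\E_we^{\gamma Y_w}\ge\gamma\,\E'Y_w-\mathrm{KL}(\PP'\,\|\,\PP_w).
\end{equation}

Choose disjoint sets of nodes $A_1,A_2,A_3$, each of size $\lfloor n/3\rfloor\ge n/5$, and let $t=\gamma/(2B)$. Define $\PP'$ as follows. First draw all links outside $A_1\times A_2$ from $\PP_w$. Then draw the links $ij\in A_1\times A_2$ independently with probabilities $w_{ij}+m_{ij}$, where
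\[
m_{ij}=\frac{t\,v_{ij}}n\sum_{k\in A_3}x_{ik}x_{jk}.
\]
These are valid probabilities because $|m_{ij}|\le v_{ij}$. Put
\[
\Sigma=\frac1{n^2}\sum_{i\in A_1,\,j\in A_2,\,k\in A_3}v_{ij}v_{ik}v_{jk}\ \ge\ \frac{v_B^3\,n}{125}.
\]
The chain rule and the bound $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\PP'\|\PP_w)\le\sum_{ij}\E_w m_{ij}^2/v_{ij}=t^2\Sigma$.

Now consider a monomial of \eqref{exp}. If it has no factor $x_{ij}$ with $ij\in A_1\times A_2$, its mean under $\PP'$ is zero. Otherwise let $k$ be the third node of its triangle. Conditioning on the first stage replaces each factor from $A_1\times A_2$ by the corresponding $m$. The factor $m_{ij}$ is linear in the row $(x_{il})_{l\in A_3}$ and linear in the row $(x_{jl})_{l\in A_3}$. So the mean vanishes unless both rows occur in the remaining factors. The first row can occur only through the pair $ik$, with $k\in A_2\cup A_3$. The second can occur only through the pair $jk$, with $k\in A_1\cup A_3$. The surviving monomials are therefore $x_{ij}x_{ik}x_{jk}$ with $k\in A_3$, and each has mean $tv_{ij}v_{ik}v_{jk}/n$.

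Thus $\E'Y_w=t\Sigma$, and the right side of \eqref{gibbs} is at least $(\gamma t-t^2)\Sigma\ge\gamma^2\Sigma/(4B)\ge c_B\gamma^2n$.
\end{proof}

\begin{lemma}[Exponential moments]\label{lmgf}
Let $\bar\kappa=\max_e\kappa(w_e)$. If $\bar\kappa|t|\le1/16$, then $\E_we^{tY_w}\le e^{16t^2n}$.
\end{lemma}

\begin{proof}
The Kearns--Saul inequality states that $\E_we^{yx_e}\le e^{\kappa(w_e)^2y^2/2}$ for all real $y$ (Kearns and Saul, 1998; see Berend and Kontorovich, 2013, for a proof). Rewrite \eqref{exp} as
\[
nY_w=\sum_{i<j}x_{ij}\sum_{k\ne i,j}\zeta_{ijk},\qquad
\zeta_{ijk}=\tfrac12(w_{ik}x_{jk}+w_{jk}x_{ik})+\tfrac13x_{ik}x_{jk}.
\]
We use a standard decoupling argument. For a set $A$ of nodes and $i,j\notin A$, put $Z_{ij}=\sum_{k\in A}\zeta_{ijk}$, and let $Y_A=n^{-1}\sum x_{ij}Z_{ij}$, with the sum over pairs outside $A$. Then $Y_w$ is the average of $8Y_A$ over all $2^n$ sets $A$. By Jensen's inequality it suffices to bound $\E_we^{8tY_A}$ for each $A$.

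The $Z_{ij}$ depend only on links that meet $A$. Integrating over the other links gives
\[
\E_we^{8tY_A}\le\E_w\exp\Big(\frac\lambda{n^2}\sum Z_{ij}^2\Big),\qquad\lambda=32\bar\kappa^2t^2\le\tfrac18 .
\]
Each $Z_{ij}$ is a sum of at most $n$ independent centered terms bounded by $4/3$, so $\E_we^{yZ_{ij}}\le e^{ny^2}$. Averaging this over $y\sim\mathcal N(0,2\lambda/n)$ gives
\[
\E_we^{\lambda Z_{ij}^2/n}\le(1-4\lambda)^{-1/2}\le e^{4\lambda}.
\]
Split the pairs into $n$ matchings according to $i+j$ modulo $n$. Each matching has at most $n/2$ pairs, and its $Z_{ij}$ are independent. Jensen's inequality over the matchings yields $\E_we^{8tY_A}\le e^{2\lambda n}\le e^{16t^2n}$, since $\bar\kappa\le1/2$.
\end{proof}

\begin{lemma}[Link probabilities for the example]\label{lgeo}
Let $r$ and $B$ be as in Theorem~\ref{t2}, and let $\varsigma\in\{-1,1\}$. There are $W,D_0\in\R^\X$ and $\delta,b>0$ such that:
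\begin{enumerate}
\item[(a)] $W+sD_0\in(0,1)^\X$ for $s\in[0,\delta/2]$, and $\kappa(W(z))\le1/(64B)$ for all $z$;
\item[(b)] the functions $1$, $h'(W)$, $r'(W)$ and $W*W$ form a basis of $\R^\X$, and
\[
\ix1{D_0}=\ix{h'(W)}{D_0}=\ix{W*W}{D_0}=0,\qquad\ix{r'(W)}{D_0}=-b;
\]
\item[(c)] $\ix{h'(W+\frac\delta2D_0)}{D_0}>0$ and $\ix{r'(W+\frac\delta2D_0)}{D_0}>0$;
\item[(d)] $2\varsigma\ix{(W+sD_0)*D_0}{D_0}\ge\delta$ for $s\in[0,\delta/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $r''/h''$ is real-analytic and nonnegative on $(0,1)$. It is not constant, because the penalty is not entropic. So we can choose $p$ with $\kappa(p)<1/(64B)$ at which its derivative is nonzero. A nonnegative function with nonzero derivative at an interior point is positive there, so $r''(p)>0$. Put $f=r'-\frac{r''(p)}{h''(p)}h'$. Then $f'(p)=0$ and $f''(p)\ne0$.

Let $\chi_1,\chi_2$ and $\chi_3=\chi_1\chi_2$ be the nonconstant characters of $\X$. Together with $1$ they form an orthonormal basis for $\ix\cdot\cdot$. Write $\hat u=(\ix u{\chi_l})_{l=1}^3$, and recall that convolution multiplies Fourier coefficients. For small $\delta>0$ set
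\[
W=p+\varsigma\delta\,(\chi_1+2\chi_2+3\chi_3).
\]
We have $(\chi_1+2\chi_2+3\chi_3)^2=14+2(6\chi_1+3\chi_2+2\chi_3)$. Taylor's formula gives
\begin{align*}
\widehat{h'(W)}&=\varsigma\delta h''(p)\,(1,2,3)+O(\delta^2),\\
\widehat{f(W)}&=\delta^2f''(p)\,(6,3,2)+O(\delta^3),\\
\widehat{W*W}&=\delta^2\,(1,4,9).
\end{align*}
The three integer vectors have determinant $-22$. Hence $1,h'(W),f(W),W*W$ form a basis for small $\delta$, and so do $1,h'(W),r'(W),W*W$.

Let $D_0$ be a unit vector orthogonal to $1$, $h'(W)$ and $W*W$. Then $\ix{r'(W)}{D_0}=\ix{f(W)}{D_0}$ is nonzero and is $O(\delta^2)$. Choose the sign of $D_0$ to make it negative, and call it $-b$. This proves (b). Part (a) holds for small $\delta$ by continuity.

As $\delta\to0$, the two quantities in (c) equal $\frac\delta2(h''(p)+o(1))$ and $-b+\frac\delta2(r''(p)+o(1))$. Both are positive for small $\delta$, since $b=O(\delta^2)$.

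Finally, let $d_1,d_2,d_3$ be the entries of $\hat D_0$, so that $\sum_ld_l^2=1$. For $s\in[0,\delta/2]$,
\[
2\varsigma\ix{(W+sD_0)*D_0}{D_0}=2\sum_{l=1}^3(l\delta+\varsigma sd_l)\,d_l^2\ge\delta ,
\]
which is (d).
\end{proof}

\end{document}
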